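# A short proof of a corrected guarantee for hypothesis-based planning in non-Gaussian belief spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the correctness theorem of Platt, Kaelbling, Lozano-Perez, and Tedrake for hypothesis-based belief-space planning. Its numerical bound is false as printed, and we give a short proof of a corrected version. We assume an exact Bayes filter with Gaussian noise and volume-preserving dynamics, a fixed lower bound on the belief near the samples, and plans whose cost is small relative to the curvature of the expected observations. Each iteration that meets these conditions multiplies the expected belief at the true state by at least an explicit factor greater than one. For unit noise covariance, this factor exceeds the one that the original lemmas would give. If the initial state is drawn from the prior, then with probability one only finitely many iterations meet the conditions. Hence almost every run that always meets them reaches the goal.

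## 1 Introduction

A robot that cannot observe its state must choose actions both for what they accomplish and for what they reveal. Belief-space planning addresses both needs by planning over probability distributions, often under a Gaussian approximation [10]. Platt, Kaelbling, Lozano-Perez, and Tedrake [7, 8] avoid that approximation. Their algorithm takes the most likely state as a hypothesis and plans observations that distinguish it from a few sampled alternatives. Theorem 1 of [8] asserts that low-cost plans raise the expected probability of the true state by a definite amount, and that the true state becomes the maximum of the belief with probability one. Related guarantees appear in [9] and, for a convex formulation, in [6]. Our comparisons and counterexamples concern the text of [8] only.

It is known that a Bayes update cannot lower the expected probability of the truth [2, 3]. The work lies in quantifying the gain and in passing from one iteration to an entire run. The argument in [8] uses five lemmas for the first task and asserts the second in one sentence. It also applies Pinsker's inequality to values of densities instead of probabilities of events, so its bound depends on the units of measurement.

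This paper gives a proof with two lemmas. The key idea is to project the observations onto one line and to compare points placed symmetrically about each sample. The Jacobians then cancel, and a Gaussian integral and the Cauchy–Schwarz inequality give the gain. Bounding a likelihood ratio by a test function in this way is classical [1]. So is the square-root martingale that we use to handle an entire run [4, 11].

We do not prove the printed statement verbatim, because it is false. We correct its constant and make explicit the curvature bound that its proof uses. We also find that its convergence claim holds for a degenerate reason: with probability one, its premises cannot persist forever. Sections 2 and 3 describe the problem and the algorithm, and Section 4 contains the whole proof. Section 5 shows why the corrections are needed.

## 2 Problem Statement

The state $x_t\in\mathbb R^n$ evolves by $x_{t+1}=f(x_t,u_t)$. The observations are $z_t=h(x_t)+v_t$, where the $v_t$ are independent $N(0,Q)$ vectors and $Q$ is positive definite. The belief is a probability density $\pi$, updated by

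$$\pi'(f(x,u))=\frac{\pi(x)P(z\mid x,u)}{P(z)}.\tag{1}$$

As in [8], we assume that the filter is exact. Equation 1 has no Jacobian factor, so we take exactness to include the condition that makes it Bayes' rule: each $f(\cdot,u)$ is a volume-preserving bijection. The objective is to reach a belief that gives mass at least $\omega$ to a specified ball about a goal state.

We write $\|w\|_A=\sqrt{w^TA^{-1}w}$. The ball of radius $r$ about the origin is $B_n(r)$, and its volume is $\mathrm{Vol}_n(r)$.

## 3 Algorithm

### 3.1 Creating plans

Each iteration selects a hypothesis $x^1\in\arg\max\pi$. It draws $x^2,\dots,x^k$, with $k\ge2$, from $\pi$ restricted to $\{\pi\ge\varphi\}$, and then plans $T-1$ actions.

For an action sequence $\mathbf u$, let $\mathbf h(x)$ stack the expected observations when $\mathbf u$ is executed from $x$. Let $\mathbf H(x)$ be its Jacobian, and let $\mathbb Q=\mathrm{diag}(Q,\dots,Q)$. For a fixed positive semidefinite matrix $V$, the cost of $\mathbf u$ is

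$$\bar J=\frac1k\sum_{i=1}^k\exp\left(-\|\mathbf h(x^i)-\mathbf h(x^1)\|_{\Gamma_i}^2\right),\tag{2}$$

where

$$\Gamma_i=2\mathbb Q+\mathbf H(x^i)V\mathbf H(x^i)^T+\mathbf H(x^1)V\mathbf H(x^1)^T.$$

The planner seeks a sequence of low cost. How it finds one plays no part in the proof.

### 3.2 Re-planning

The algorithm executes the plan while updating the belief, and repeats until the objective is met. From now on, $\mathbf u$ denotes the part of the plan that is certain to be executed. The analysis in [8] takes this to be the whole plan.

The algorithm of [8] also permits an early exit once the executed prefix has cost below a threshold $1-\rho$. In that case, take $\mathbf u$ to be the shortest such prefix, or the whole plan if there is none. Such a prefix meets condition (C) below whenever $1-\rho$ is at most the bound in (C).

## 4 Analysis

We want to know how much one iteration gains, and how long such gains can continue. Fix $r,\varepsilon>0$ and $\varphi>1$. Call an iteration *informative* if, for some $K\ge0$, all $i$, and all $\delta\in B_n(r)$:

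- **(A)** $\pi(x^i+\delta)\ge\varepsilon$;
- **(B)** $\|\mathbf h(x^i+\delta)-\mathbf h(x^i)-\mathbf H(x^i)\delta\|_{\mathbb Q}\le Kr^2/2$;
- **(C)** $\bar J\le\exp\left[-\left(2r+Kr^2+\sqrt{2\log\varphi}\right)^2\right]$.

Conditions (A) and (C) are the premises of [8], with $K=\lambda_h\lambda_f^{T-1}\|\mathbf 1\|_{\mathbb Q}$, where $\lambda_h$ and $\lambda_f$ are the largest Hessian eigenvalues of $h$ and $f$. Condition (B) states the role of that constant in the original proof, where it bounds the Taylor remainder. Set

$$\gamma=\varepsilon\,\mathrm{Vol}_n(r),\qquad\beta=\gamma(1-1/\varphi).$$

Condition (A) implies $\gamma\le1$, so $0<\beta<1$.

The first lemma finds a direction in which the expected observations are spread out, wherever the true state $\kappa$ may be.

**Lemma 1.** *On an informative iteration, there is a unit vector $\mathbf e$ such that, for every $\kappa$, the function $m(x)=\mathbf e^T\mathbb Q^{-1/2}(\mathbf h(x)-\mathbf h(\kappa))$ satisfies*

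$$\int\pi(x)e^{-s\,m(x)^2/2}\,dx\le1-\beta s\qquad(0\le s\le1/2).$$

*Proof.* Some term of the average in Equation 2 is at most $\bar J$. Let $i$ be its index and put $\Delta=\mathbf h(x^i)-\mathbf h(x^1)$. By (C) and $\Gamma_i\succeq2\mathbb Q$,

$$\|\Delta\|_{\mathbb Q}\ge\sqrt2\,\|\Delta\|_{\Gamma_i}\ge Kr^2+2\sqrt{\log\varphi}.$$

Take $\mathbf e=\mathbb Q^{-1/2}\Delta/\|\Delta\|_{\mathbb Q}$, so that $m(x^i)-m(x^1)=\|\Delta\|_{\mathbb Q}$. For $\delta\in B_n(r)$, the linear terms at $\delta$ and $-\delta$ cancel, and (B) gives

$$m(x^i+\delta)+m(x^i-\delta)-m(x^1+\delta)-m(x^1-\delta)\ge4\sqrt{\log\varphi}.$$

Write $m^\pm=\max(\pm m,0)$. The four numbers $m^+(x^i\pm\delta)$ and $m^-(x^1\pm\delta)$ sum to at least $4\sqrt{\log\varphi}$, so their squares sum to at least $4\log\varphi$.

Let $\psi(y)=1-e^{-sy^2/2}$. Since $1-e^{-y}$ is subadditive on $[0,\infty)$, the values of $\psi$ at these four numbers sum to at least $1-\varphi^{-2s}$. By concavity in $s$, this is at least $2s(1-1/\varphi)$. Now integrate over $\delta$, noting that each ball is covered twice. Using $\psi(m)=\psi(m^+)+\psi(m^-)$ and (A), we obtain

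$$\int\pi\,\psi(m)\ge\varepsilon\int_{x^i+B_n(r)}\psi(m^+)+\varepsilon\int_{x^1+B_n(r)}\psi(m^-)\ge\beta s.\qquad\square$$

Next we convert spread into gain. Let $\mathbf z$ consist of all observations made during the iteration, and let $\mathbf z_{\mathbf u}$ be those made along $\mathbf u$. Let $q_x$ be the density of $\mathbf z$ when the iteration starts at $x$, and put $p=\int\pi(x)q_x\,dx$. If the length of $\mathbf z$ varies, integrals over $\mathbf z$ include a sum over lengths. By Equation 1, the iteration multiplies the belief at the true state by

$$R=q_\kappa(\mathbf z)/p(\mathbf z).$$

We write $\mathbb E_\kappa$ for expectation over $\mathbf z\sim q_\kappa$.

**Lemma 2.** *Every iteration satisfies $\mathbb E_\kappa R^{-1/2}\le1$. An informative iteration satisfies, for every $\kappa$ and $0\le a\le1$,*

$$\mathbb E_\kappa R\ge\exp\left(\frac{a(\beta-a/8)}{1+a}\right),\qquad\mathbb E_\kappa R^{-1/2}\le e^{-\beta^2/16}.$$

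*Proof.* By Cauchy–Schwarz, $\mathbb E_\kappa R^{-1/2}=\int\sqrt{q_\kappa p}\le1$.

On an informative iteration, put

$$S=\mathbf e^T\mathbb Q^{-1/2}(\mathbf z_{\mathbf u}-\mathbf h(\kappa)),\qquad g=e^{-aS^2/2}.$$

Under $q_x$, the statistic $S$ is $N(m(x),1)$, and $m(\kappa)=0$. Completing the square gives, for any $a>-1$,

$$\int q_x\,e^{-aS^2/2}=\frac1{\sqrt{1+a}}\exp\left(-\frac{a\,m(x)^2}{2(1+a)}\right).\tag{3}$$

For $0\le a\le1$, Lemma 1 with $s=a/(1+a)$ therefore yields

$$\int pg\le\frac1{\sqrt{1+a}}\left(1-\frac{\beta a}{1+a}\right).\tag{4}$$

Both bounds now follow from Cauchy–Schwarz and Equations 3 and 4. First,

$$\mathbb E_\kappa R=\int\frac{q_\kappa^2}{p}\ge\frac{\left(\int q_\kappa\sqrt g\right)^2}{\int pg}\ge\left(1+\frac{a^2}{4(1+a)}\right)^{-1/2}\left(1-\frac{\beta a}{1+a}\right)^{-1},$$

and we apply $1+y\le e^y$ inside each bracket. Second, with $a=\beta/2$,

$$\left(\int\sqrt{q_\kappa p}\right)^2\le\int\frac{q_\kappa}{g}\int pg\le\frac{1-2a^2/(1+a)}{\sqrt{1-a^2}}\le\sqrt{1-a^2}\le e^{-\beta^2/8}.\qquad\square$$

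We can now state the main result. Let $\pi_j$ and $\kappa_j$ be the belief and the true state at the start of iteration $j=0,1,\dots$. Let $\mathcal F_j$ be the algorithm's history up to and including the choice of samples and plan on that iteration.

**Theorem 1.** *Suppose that the filter is exact in the sense of Section 2. Fix $k\ge2$, $r,\varepsilon>0$, and $\varphi>1$.*

1. *On each informative iteration, whatever the true state,*

$$\mathbb E\left[\pi_{j+1}(\kappa_{j+1})\mid\mathcal F_j,\kappa_j\right]\ge e^c\,\pi_j(\kappa_j),\qquad c=\tfrac7{16}\gamma^2(1-1/\varphi)^2.$$

   *If $\beta\le1/4$, the same holds with $c=2\beta^2/(1+4\beta)$.*

2. *If $\kappa_0$ is drawn from $\pi_0$, then the number $N$ of informative iterations is finite with probability one. For every integer $l\ge0$,*

$$\mathbb P(N>l)\le\frac1\gamma\int\min\left\{\pi_0,\ e^{-l\beta^2/16}\sqrt{\varepsilon\pi_0}\right\}.\tag{5}$$

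*In the setting of part 2, the following therefore hold with probability one.*

- *(a) If every iteration is informative, the algorithm stops with its objective met.*
- *(b) If every iteration whose hypothesis differs from the true state is informative, the true state is the maximum of the belief on all but finitely many iterations.*

*Proof.* Part 1 is Lemma 2 with $a=\beta$, or with $a=4\beta$ when $\beta\le1/4$.

For part 2, freeze the state and belief if the algorithm stops, and count no later iteration as informative. Let $W_j=\pi_j(\kappa_j)^{-1/2}$, and let $N_j$ count the informative iterations before iteration $j$. Whether iteration $j$ is informative is determined by $\mathcal F_j$. Hence, for fixed $\kappa_0$ with $\pi_0(\kappa_0)>0$, Lemma 2 makes $M_j=e^{N_j\beta^2/16}W_j$ a nonnegative supermartingale.

Let $\tau$ be the index of the $(l+1)$st informative iteration, so that $\{\tau<\infty\}=\{N>l\}$. Optional stopping [12, Chapter 10] gives $\mathbb E[M_\tau;\tau<\infty]\le\mathbb EM_0$ for any nonnegative supermartingale and stopping time. Thus $Y_j=\min\{1,\sqrt\varepsilon\,W_j\}$ satisfies

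$$\mathbb E[Y_\tau;\tau<\infty\mid\kappa_0]\le\min\left\{1,\ e^{-l\beta^2/16}\sqrt{\varepsilon/\pi_0(\kappa_0)}\right\}.\tag{6}$$

Now draw $\kappa_0$ from $\pi_0$. The filter is exact, so $\kappa_j$ has density $\pi_j$ given $\mathcal F_j$. On an informative iteration, (A) gives

$$\mathbb E[Y_j\mid\mathcal F_j]=\int\min\{\pi_j,\sqrt{\varepsilon\pi_j}\}\ge\gamma.$$

Summing over the events $\{\tau=j\}$ shows that $\gamma\,\mathbb P(N>l)\le\mathbb E[Y_\tau;\tau<\infty]$. Averaging Equation 6 over $\kappa_0$ now gives Equation 5, whose right side tends to zero by dominated convergence. Statements (a) and (b) follow from $N<\infty$. $\square$

Let us compare part 1 with [8]. The gain printed there is $2\eta^2\gamma^2(1-1/\varphi)$, where $\eta=((2\pi)^n|\mathbb Q|)^{-1/2}$. The lemmas of [8], taken as stated, lead instead to the factor $\exp(2\eta^2\beta^2)$, in which $1-1/\varphi$ is squared. Part 1 implies the latter bound whenever $\eta^2\le7/32$, which covers every system with $|Q|\ge1$. When $\beta\le1/4$, it implies that bound for all $\eta^2\le1/(1+4\beta)$. Example 1 below shows that the squared bound can fail for every $\eta>1$, and the printed bound for every $\eta>0$.

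Statement (b) is the convergence conclusion of [8], with the premises required only when the hypothesis is wrong. If they hold on every iteration, as [8] assumes, then (a) says that infinite runs have probability zero. This does not make the hypothesis exactly correct when the algorithm stops. The guarantee at that time is that the true state lies in the goal ball with conditional probability at least $\omega$.

## 5 Counterexamples

These examples are not needed for the proof. They test the constant, the curvature condition, and the requirement that $\varepsilon$ be fixed. In each, $T=2$ and $V=I$.

**Example 1 (the constant).** Let $n=1$, $f(x,u)=x+u$, $Q=\sigma^2$, and $h(x)=\sigma bx$, where $b\to0$. Then $K=0$. The choice of $\sigma$ gives $\eta$ any positive value without affecting the cost or the distribution of $R$.

Let the prior spread mass $(1-b)/2$ uniformly on each of the two intervals $|x\mp1|\le b^2+b^3$, and mass $b$ uniformly on $[-1/2,1/2]$. Take $r=b^2$, $\kappa=0$, and the maximizer $x^1=-1$. With positive probability, all other samples lie within $b^3$ of $1$. Then (A) holds with $\gamma\to1/2$, and

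$$-\log\bar J=(2-2/k+o(1))b^2.$$

So (C) holds for a threshold with $\log\varphi=(1-1/k+o(1))b^2$, which gives $\beta=(1-1/k+o(1))b^2/2$.

In terms of the standardized noise $S\sim N(0,1)$, symmetry of the prior gives

$$L:=1/R=\int\pi(x)\cosh(bxS)\,e^{-b^2x^2/2}\,dx.$$

Hence $(L-1)/b^2\to(S^2-1)/2$. For small $b$, we also have $L\ge e^{-2}$ and $|L-1|/b^2\le\cosh(2S)+2$. Since $\mathbb E_\kappa L=1$, dominated convergence yields

$$\mathbb E_\kappa R-1=\mathbb E_\kappa\frac{(L-1)^2}{L}=\left(\tfrac12+o(1)\right)b^4.$$

The printed gain has order $b^2$. It therefore fails whether it is read as a logarithmic, relative, or additive increase (note that $\pi(\kappa)=b<1$). The squared version is

$$2\eta^2\beta^2=\left(\tfrac12\eta^2(1-1/k)^2+o(1)\right)b^4,$$

which fails for any $\eta>1$ once $k$ is large. Thus the leading coefficient in our bound $2\beta^2/(1+4\beta)$ is the best possible among bounds independent of $k$.

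**Example 2 (curvature).** Let $n=1$, $Q=1$, and $f(x,u)=x+u$. The Hessian of $f$ vanishes, so the formula in [8], read literally, gives $K=0$ for every $h$.

Take a uniform prior on $[-1/8,1/8]$, with $x^1=0$, goal state $0$, and $u=0$. Let $h$ be a smooth bump supported on $[-b,b]$, where $b<0.05$, with $h(0)=10$ and $h'(0)=0$. For $k=2$ and $x^2\in[0.05,0.1]$, the cost is $(1+e^{-50})/2$. Conditions (A) and (C) hold with $K=0$, $r=0.01$, $\varepsilon=4$, and $\varphi=1.2$.

If $\kappa$ lies outside the bump, however, then $p\ge(1-8b)q_\kappa$. Hence $R\le1/(1-8b)$, which tends to one as $b\to0$. Without (B), there is no positive gain depending only on $r$, $\varepsilon$, $\varphi$, and $Q$.

**Example 3 (varying $\varepsilon$).** One might hope for convergence on infinite runs by letting $\varepsilon$ depend on the iteration. The cost condition is too weak for this.

Let the state be $(y,w)\in\mathbb R^2\times\mathbb R$. An action applies a matrix of determinant one to $y$ and leaves $w$ fixed. The first coordinate of $y$ is observed with unit noise. Take $K=0$, $k=2$, $r=0.01$, and $\varphi=1.2$. Choose a Gaussian prior whose peak exceeds $\varphi$, with $w\sim N(0,1)$ independent of $y$. All beliefs are Gaussian and their peaks do not decrease. The sampling region $\{\pi_j\ge\varphi\}$ therefore always has at least its initial mass $p_0>0$.

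Let $\sigma_j^2$ be the largest eigenvalue of the covariance of $y$, with unit eigenvector $d$. Let the planner choose the matrix with rows $d^T$ and $(d^\perp+L_jd)^T$, where $d^\perp$ is $d$ rotated counterclockwise by a right angle. Then $\Gamma_2=4$, and (C) holds whenever the two samples differ by at least $3$ along $d$. This fails with probability at most $3/(p_0\sigma_j)$.

If $\sigma_j\ge1$, the observed coordinate has posterior variance at least $1/2$, so $\sigma_{j+1}\ge L_j/\sqrt2$. Take the $L_j$ large. Also take $\sigma_0$ large, keeping the prior's peak, and hence $p_0$, fixed. We can thus arrange that $\sum_j3/(p_0\sigma_j)\le1/2$.

With probability at least $1/2$, every iteration then satisfies (B), (C), and (A) with some $\varepsilon_j>0$. Yet the belief about $w$ remains $N(0,1)$. For $\omega>0$ and a small enough goal ball, the algorithm never stops, and the maximum of the belief stays at distance at least $|w|>0$ from the true state.

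## 6 Discussion

The guarantee for hypothesis-based planning rests on one fact: under (A) and (B), a low-cost plan spreads the expected observations along a line. Symmetric pairs of points establish this without any estimate on the Jacobians, so the proof allows every positive semidefinite $V$ and never uses the term $2r$ in the cost threshold. A single test function then gives both the expected gain and the bound on the number of informative iterations.

The analysis also shows what kind of guarantee this is. A belief cannot keep a fixed amount of density on a ball of fixed size while informative plans continue indefinitely. With fixed constants, the premises therefore lead to termination. By Example 3, convergence of the maximum on runs that never terminate needs more than low-cost plans.
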